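\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HT}{\hat\theta_{HT}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}

\title{A short proof, and the exact scope, of the strict inadmissibility of the Horvitz-Thompson estimator under network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Karwa and Airoldi that the Horvitz-Thompson estimator of a causal contrast is inadmissible whenever the numbers of units in the two contrasted conditions are random. As stated, the theorem is false: we give a completely randomized experiment on four units in which both numbers are random and the estimator is admissible. We then prove the conclusion of the theorem, in its original sense of strict improvement, for every design for which it is true. These are the designs under which no \emph{weighted} count of the units in the two conditions is a nonzero constant. The proof consists of one projection and the Cauchy-Schwarz inequality. It gives an explicit $c<1$ such that multiplying the estimator by $c$ multiplies its mean squared error by at most $c$, whatever the potential outcomes. We also check the condition for Bernoulli designs and for completely randomized designs on sparse graphs.
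\end{abstract}

\section{Introduction}

In an experiment on a network, the outcome of a unit may respond to the treatments of its neighbors. Causal effects are then contrasts between combinations of treatment and exposure, and their standard unbiased estimator is that of \citet{HT52}, adapted to interference by \citet{AS17}. The experimenter controls exposures only indirectly, so the number of units that enter the Horvitz-Thompson (HT) estimator usually changes from one assignment to the next.

\citet[Theorem 5.5]{KA18} state that this randomness alone makes the HT estimator inadmissible under mean squared error. Our aim is a simple proof of that result. The statement as printed has counterexamples, so it cannot be proved without changing its hypothesis. We replace the hypothesis by one that is necessary and sufficient for the conclusion, and the proof then takes a few lines.

\paragraph{Related work}
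The closest work is \citet{KA18} and its sequel \citet[Theorem 4.1]{KA23}, which restates the result for linear estimators and the usual definition of admissibility. Both papers shrink the HT estimator towards zero, using a lemma that the first attributes to \citet{GJ65}. The first then analyzes, case by case, the potential outcomes at which the variance vanishes. We keep the idea of shrinking, which goes back at least to \citet{G53}, and need neither the lemma nor the case analysis. In their place we project the constant $1$ onto a linear space of random variables. This device is familiar from mean-variance analysis in finance \citep{HR87}.

In the other direction, the HT estimator of a population total is admissible when the sample size is fixed \citep{J65,ST75}. \citet[Theorem 4.2]{KA23} give a causal analogue, among linear estimators, for designs that fix both counts. Our counterexample belongs to this line of work, since it fixes the sum of the two counts. Its proof uses the classical device of testing a competitor where the risk is zero, which also underlies Lemma 5.1 of \citet{KA23}. More recently, \citet{DL26}, \citet{KA26} and \citet{SDT26} have studied shrinkage and minimax risk for bounded outcomes, and the last of these also treats the admissibility of design-estimator pairs. Here the design is fixed and the outcomes are unrestricted. Our proofs use none of the cited results.

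\subsection{Summary of Contributions and Organization}

Section \ref{sec:overview} describes the results informally, and Section \ref{sec:framework} fixes the framework. Proofs not given in the text are in Appendix \ref{sec:proofs}.

\emph{Inadmissibility:} Section \ref{sec:main} contains the counterexample (Proposition \ref{prop:counter}) and the corrected theorem (Theorem \ref{thm:main}).

\emph{Classical designs:} Section \ref{sec:designs} applies the theorem to standard designs. The proof of the theorem does not depend on that section.

\section{Overview of the main results: A failure and its repair}
\label{sec:overview}

\paragraph{Two counts are not enough}
Once the potential outcomes are fixed, the HT estimator is a weighted count of the units in the two contrasted conditions. Every choice of weights arises from some potential outcomes. If one weighted count is a nonzero constant, the estimator therefore recovers some nonzero effect without error, and nothing can beat it there. Requiring the two unweighted counts to be random does not exclude this.

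\paragraph{There is no other obstruction}
If no weighted count is a nonzero constant, then the constant $1$ lies at a positive distance from the space of weighted counts. This bounds the squared effect by a fixed multiple of the variance. A slight shrinkage then saves more in variance than it costs in squared bias.

\section{Revisiting the framework}
\label{sec:framework}

\subsection{Potential Outcomes, designs and estimators}

Units $1,\dots,n$ are the vertices of a simple undirected graph $G$. A design $\Pb$ is the law of a random assignment $\mathbf Z\in\{0,1\}^n$. The exposure $E_i$ of unit $i$ is a known function of the treatments of its neighbors, and we observe $Y_i^{obs}=Y_i(Z_i,E_i)$. The potential outcomes $Y_i(z,e)$ are arbitrary fixed real numbers, and we call their collection a \emph{table}. For two distinct treatment-exposure conditions $\tau_0$ and $\tau_1$, the estimand is
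\[
\theta=\frac1n\sum_{i=1}^n\bigl(Y_i(\tau_1)-Y_i(\tau_0)\bigr).
\]
The direct effect has $\tau_1=(1,0)$ and $\tau_0=(0,0)$. The total effect has $\tau_1=(1,1)$ and $\tau_0=(0,0)$.

For $j\in\{0,1\}$, let $I_{ij}$ be the indicator that $(Z_i,E_i)=\tau_j$, and put $\pi_{ij}=\E I_{ij}$ and $X_j=\sum_i I_{ij}$. We assume \emph{positivity} throughout: every $\pi_{ij}>0$. The HT estimator
\begin{equation}\label{eq:HT}
\HT=\frac1n\sum_{i=1}^n\left(\frac{Y_i(\tau_1)}{\pi_{i1}}I_{i1}-\frac{Y_i(\tau_0)}{\pi_{i0}}I_{i0}\right)
\end{equation}
is then well defined and unbiased. An estimator $\hat\theta$ is any real function of $(\mathbf Z,Y^{obs})$. Its mean squared error at a given table is $\MSE(\hat\theta)=\E(\hat\theta-\theta)^2$.

\subsection{Admissibility}

\begin{definition}[Inadmissibility]
An estimator is \emph{inadmissible} if another estimator has no larger MSE at any table and smaller MSE at some table. It is \emph{strictly inadmissible} if the competitor can be chosen to have, in addition, smaller MSE at every table with $\theta\ne0$.
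\end{definition}

The first notion is the usual one. The second is that of \citet{KA18}, who require a strict inequality for all $\theta$, except that we exempt $\theta=0$. Some exemption is unavoidable, because $\HT$ has no error at the zero table, and their proof also sets that table aside. Remark \ref{rem:reading} shows that our choice loses nothing.

\section{Inadmissibility of the Horvitz-Thompson estimator}
\label{sec:main}

\subsection{Non-constant designs}

\citet{KA18} call a design \emph{non-constant} if neither $X_0$ nor $X_1$ is almost surely constant. Their theorem asserts inadmissibility for every such design.

\begin{proposition}[A counterexample]\label{prop:counter}
Let $n=4$, let $G$ have the two edges $\{1,2\}$ and $\{3,4\}$, and let $E_i$ be the treatment of the neighbor of $i$. Treat two units chosen uniformly at random. This design is non-constant for the direct effect, and $\HT$ is admissible in the class of all estimators.
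\end{proposition}

Thus Theorem 5.5 of \citet{KA18} fails under either notion of inadmissibility. Theorem 4.1 of \citet{KA23} fails as well, since no linear estimator dominates $\HT$ here.

\subsection{Strongly non-constant designs}

A \emph{weighted count} is a random variable $\sum_{i,j}a_{ij}I_{ij}$ with fixed real coefficients of either sign. The weighted counts form a finite-dimensional subspace $\mathcal L$ of $L^2(\Pb)$.

\begin{definition}[Strongly non-constant designs]
A design is \emph{strongly non-constant} if no weighted count is almost surely equal to a nonzero constant, that is, if $1\notin\mathcal L$.
\end{definition}

Such a design is non-constant, because $X_0$ and $X_1$ are weighted counts with positive means. Let $W$ be the orthogonal projection of $1$ onto $\mathcal L$, and put
\begin{equation}\label{eq:c}
c=\E W^2=1-\E(1-W)^2.
\end{equation}
This number does not depend on the table. By the normal equations it equals $\pi^{\top}\Pi^{+}\pi$, where $\pi$ is the vector of the $\pi_{ij}$ and $\Pi^+$ is the pseudoinverse of the matrix of joint propensity scores $\E[I_{ij}I_{kl}]$.

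\begin{theorem}[Inadmissibility of HT]\label{thm:main}
The HT estimator is strictly inadmissible in the class of all estimators if and only if the design is strongly non-constant. More precisely:
\begin{enumerate}
\item[(a)] If the design is strongly non-constant, then $c<1$, and for every $\lambda\in[c,1)$ and every table,
\[
\MSE(\lambda\HT)\le\lambda\,\MSE(\HT).
\]
Moreover, $\MSE(\HT)>0$ whenever $\theta\neq0$.
\item[(b)] Otherwise, for every real $t$ there is a table with $\theta=t$ and $\MSE(\HT)=0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:reading}
Exempt any collection of tables with $\theta=0$, and suppose that some estimator strictly beats $\HT$ at all the remaining tables. Then $\MSE(\HT)>0$ at those tables. By (b) the design is strongly non-constant, and by (a) the linear estimator $c\,\HT$ also strictly beats $\HT$ at all of them. Note too that (a) holds table by table, so it remains valid under bounds or structural assumptions on the outcomes.
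\end{remark}

\begin{remark}
The argument of \citet{KA18} breaks in two places. Its lemma assumes that the variance is bounded away from zero over tables, which fails because tables can be rescaled. Its case analysis rules out a linear relation between random counts $X_0$ and $X_1$, whereas $X_0+X_1=2$ in Proposition \ref{prop:counter}. What their shrinkage calculation needs is a positive lower bound on $\Var(\HT)/\E\HT^2$. Our proof supplies the bound $1-c$, which is attained when $\HT=W$.
\end{remark}

\begin{remark}
In symmetric problems the original hypothesis is nearly enough. Suppose that a transitive group of permutations of the units preserves the joint law of the $I_{ij}$. Averaging a relation $\sum a_{ij}I_{ij}=1$ over the group gives a relation $a_0X_0+a_1X_1=1$. Hence such a design is strongly non-constant as soon as it is non-constant and $|\mathrm{Corr}(X_0,X_1)|<1$.
\end{remark}

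\section{Analytical insights for commonly used designs}
\label{sec:designs}

Call an assignment $\bz\in\{0,1\}^n$ \emph{empty} if it places no unit in $\tau_0$ or $\tau_1$. Empty assignments let us apply the theorem without computing $c$.

\begin{corollary}\label{cor:empty}
If $\mathbf Z$ is empty with probability $q>0$, then the design is strongly non-constant, and $\MSE((1-q)\HT)\le(1-q)\MSE(\HT)$ at every table.
\end{corollary}

\begin{proof}
Every weighted count vanishes at an empty assignment. Hence $1\notin\mathcal L$ and $1-c=\E(1-W)^2\ge q$. Take $\lambda=1-q$ in Theorem \ref{thm:main}.
\end{proof}

In the rest of this section we assume that $E_i=0$ exactly when no neighbor of $i$ is treated. This covers symmetric exposure, where $E_i$ is the number of treated neighbors, and binary exposure, where $E_i$ indicates that this number is positive.

\paragraph{Bernoulli Randomization}
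For this design, ordinary admissibility can be decided completely.

\begin{proposition}\label{prop:bern}
Treat the units independently with probability $p\in(0,1)$, and consider any contrast satisfying positivity. Then $\HT$ is inadmissible if and only if $G$ has an edge. It is strictly inadmissible if $G$ has no isolated vertex.
\end{proposition}

\paragraph{Completely Randomized Design}
Here a uniformly random set of $n_t$ units is treated, and $n_c=n-n_t$. On a sparse graph we can use empty assignments even if they lie outside the support of the design.

\begin{proposition}\label{prop:crd}
Let $G$ have maximum degree $\Delta\ge1$, and let $\min(n_t,n_c)>(\Delta^2+1)^2$.
\begin{enumerate}
\item[(a)] If two empty assignments in $\{0,1\}^n$ treat different numbers of units, then $\HT$ is strictly inadmissible.
\item[(b)] If $G$ has no isolated vertex, then the HT estimator of the direct effect is strictly inadmissible if and only if $G$ is not a perfect matching.
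\end{enumerate}
\end{proposition}

\paragraph{Cluster Randomization}
Suppose that $G$ has no isolated vertex and that its $K$ connected components do not all have the same size. Treat $K_t$ components chosen uniformly at random, where $0<K_t<K$. For the total effect under binary exposure, both counts are random but $X_0+X_1=n$. By Theorem \ref{thm:main}, this is another non-constant design under which $\HT$ is not strictly inadmissible.

\section{Discussion}

The HT estimator can be improved at every table with a nonzero effect exactly when $1\notin\mathcal L$, and in that case a constant multiple of it suffices. The condition depends on the design only through its support. The guaranteed relative gain $1-c$ depends on the probabilities as well, and may be small.

For inadmissibility in the usual sense, the condition is sufficient but not necessary. For example, take the direct effect under a Bernoulli design on a graph with an edge and an isolated vertex $i$. Then $I_{i0}+I_{i1}=1$, yet $\HT$ is inadmissible by Proposition \ref{prop:bern}. We do not characterize ordinary admissibility for general designs with $1\in\mathcal L$.

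\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:counter}}
\label{app:counter}

\begin{proof}
Four of the six assignments treat one unit of each edge, and give $(X_1,X_0)=(2,0)$. The other two treat a whole edge, and give $(X_1,X_0)=(0,2)$. So the design is non-constant, with $\pi_{i1}=1/3$ and $\pi_{i0}=1/6$. Consider the tables with
\[
\bigl(Y_i(1,0)\bigr)_{i=1}^4=(u,u,v,v),\qquad
\bigl(Y_i(0,0)\bigr)_{i=1}^4=-\tfrac12(u,v,u,v),
\]
where $u$, $v$ and all other entries are arbitrary. At such a table, $\HT=\frac34(u+v)=\theta$ under all six assignments. An estimator whose MSE never exceeds that of $\HT$ has zero MSE at these tables, so it equals $\HT$ on every data set they produce.

These tables produce every possible data set. Indeed, under each assignment the two outcomes observed in $\tau_0$ or $\tau_1$ can be matched by choosing $u$ and $v$, and the other two observed outcomes are among the arbitrary entries. The competitor therefore coincides with $\HT$.
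\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) Since $1\notin\mathcal L$, we have $W\neq1$, so $c<1$ by \eqref{eq:c}. Fix a table and write $V=\Var(\HT)=\MSE(\HT)$. As $\HT\in\mathcal L$ and $1-W\perp\mathcal L$, we have $\theta=\E\HT=\E[W\HT]$. By the Cauchy-Schwarz inequality,
\[
\theta^2\le c\,\E\HT^2\le\lambda(V+\theta^2),
\qquad\text{so}\qquad (1-\lambda)\theta^2\le\lambda V.
\]
Hence $V>0$ whenever $\theta\ne0$, and
\[
\MSE(\lambda\HT)=\lambda^2V+(1-\lambda)^2\theta^2\le\lambda^2V+(1-\lambda)\lambda V=\lambda V.
\]

(b) By \eqref{eq:HT}, every element of $\mathcal L$ equals $\HT$ for some table. If $1\in\mathcal L$, choose a table for which $\HT=t$ almost surely. There $\theta=\E\HT=t$ and $\MSE(\HT)=0$, so no estimator is strictly better.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bern}}

\begin{proof}
Suppose first that $G$ has no isolated vertex. Every assignment has positive probability, so by Corollary \ref{cor:empty} it suffices to find an empty one. If neither condition is $(0,0)$, treat nobody. Otherwise we may assume $\tau_0=(0,0)$, since exchanging the conditions only changes signs. Treating everybody is then empty unless $\tau_1=(1,e)$ with $e\ne0$. In that last case, treat a maximal independent set. Every treated unit has exposure $0$ and every untreated unit has nonzero exposure, so this assignment is empty.

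Now suppose that $G$ has an isolated vertex. Its exposure is always $0$, so positivity forces $\theta$ to be the direct effect, up to sign. Write $\HT=H_1+H_2$, where $H_1$ collects the terms of \eqref{eq:HT} from non-isolated units and $H_2$ those from isolated units. The two parts are independent. Put $\theta_1=\E H_1$.

If $G$ has an edge, then $H_1$ is a fixed multiple of the HT estimator on the graph of non-isolated units, whose design is strongly non-constant by the first paragraph. Theorem \ref{thm:main} gives $\lambda<1$ such that
\[
\MSE(\lambda H_1+H_2)=\E(\lambda H_1-\theta_1)^2+\Var(H_2)\le\lambda\Var(H_1)+\Var(H_2).
\]
The right side is at most $\MSE(\HT)$, and is strictly smaller when $\theta_1\ne0$.

If $G$ has no edge, then $\HT$ is constant, and so has zero MSE, at every table with $Y_i(1,0)/p=-Y_i(0,0)/(1-p)$ for all $i$. These tables produce every data set, because only one of the two outcomes of each unit is observed. As in Appendix \ref{app:counter}, $\HT$ is admissible.
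\end{proof}

\subsection{Proof of Proposition \ref{prop:crd}}

\begin{proof}
(a) Regard a weighted count as a function $F$ on all of $\{0,1\}^n$, and suppose that $F(\bz)=1$ whenever $\bz$ treats $n_t$ units. By Theorem \ref{thm:main}, it suffices to reach a contradiction.

Let $B_i$ be the set of units within distance two of $i$, and put $b=\Delta^2+1$. Then $|B_i|\le b$, $\min(n_t,n_c)>b^2\ge2b$, and $n>2b^2$. Let $D_i$ be the change in $F$ when $z_i$ is switched from $0$ to $1$. Only the indicators of $i$ and its neighbors can change, so $D_i$ depends only on the treatments in $B_i\setminus\{i\}$.

Suppose that $B_i\cap B_k=\emptyset$. Set $z_i=1$ and $z_k=0$, and prescribe the other treatments in $B_i\cup B_k$ arbitrarily. At most $2b$ treatments have been fixed, so they extend to an assignment with $n_t$ treated units. Exchanging $z_i$ and $z_k$ leaves $F$ equal to $1$, so $D_i=D_k$ at the prescribed treatments. These treatments were arbitrary, and the two functions depend on disjoint sets of variables. Hence $D_i$ and $D_k$ are the same constant.

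Each $B_i$ meets $B_k$ for at most $b^2$ values of $k$. Since $n>2b^2$, for any units $i$ and $i'$ some $B_k$ is disjoint from both $B_i$ and $B_{i'}$. All the $D_i$ therefore equal one constant $s$, and $F(\bz)=F(\mathbf 0)+s\sum_iz_i$ on $\{0,1\}^n$. But $F$ vanishes at two empty assignments with different values of $\sum_i z_i$. Thus $F\equiv0$, a contradiction.

(b) If $G$ is a perfect matching, then $X_0+X_1$ counts the units whose neighbor is untreated. It equals $n_c$, so Theorem \ref{thm:main}(b) applies.

Otherwise some component has at least three vertices. Let $v$ have minimum degree in that component. No neighbor of $v$ has degree one, since $v$ would then have degree one too and the component would be a single edge. Thus every unit has a treated neighbor, both when all units are treated and when all but $v$ are treated. These two assignments are empty for the direct effect, and (a) applies.
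\end{proof}

\end{document}
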